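# Additivity and non-additivity of capacities beyond informational degradability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith and Wu proved additivity of coherent information for informationally degradable channels, and for channels simulated by a degradable channel of equal coherent information. For their generalized Platypus channels $\mathcal N_{s,t}$ with $0<t<1/2$, this settles only the edges $s=0$ and $s+t=1$. They left weak additivity in the interior open.

We extend both criteria and obtain three results for $0<t<1/2$ and $0<s<1-t$. Under an explicit inequality, which holds whenever $\max\{s,1-s-t\}\ge0.92$, the coherent information is weakly additive, and we compute the quantum capacity. At every such point the private information is additive, also with every degradable channel, and the private capacity equals the quantum capacity of amplitude damping with parameter $t$. At every such point the quantum capacity is also positive. Hence weak additivity fails throughout the region $\max\{s,1-s-t\}\le t<1/2$, where the one-use coherent information vanishes. We do not locate the boundary between the additive and non-additive regions.

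## I. Introduction

The rates at which a noisy channel $\mathcal N$ can carry quantum and private information are given by the coding theorems [1], [2]:
$$\mathcal Q(\mathcal N)=\lim_{n\to\infty}\tfrac1n\mathcal Q^{(1)}(\mathcal N^{\otimes n}),\qquad \mathcal P(\mathcal N)=\lim_{n\to\infty}\tfrac1n\mathcal P^{(1)}(\mathcal N^{\otimes n}).$$
Here $\mathcal Q^{(1)}$ and $\mathcal P^{(1)}$ are the maximal coherent and private information. Because of superadditivity [3], [4], the limits are known only for special channels. The coherent information of $\mathcal N$ is *weakly additive* if $\mathcal Q(\mathcal N)=\mathcal Q^{(1)}(\mathcal N)$. It is *strongly additive* with a class of channels if $\mathcal Q^{(1)}(\mathcal N\otimes\mathcal M)=\mathcal Q^{(1)}(\mathcal N)+\mathcal Q^{(1)}(\mathcal M)$ for every $\mathcal M$ in the class.

Weak additivity holds for degradable channels [5], regularized less noisy channels [6] and informationally degradable channels [7]. Smith and Wu proved that informationally degradable channels are strongly additive with one another [8, Theorem III.3]. Building on [9], they also showed that a channel inherits additivity from a channel that simulates it and has the same coherent information [8, Theorem III.8].

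They applied the second theorem to a qutrit family $\mathcal N_{s,t}$, with $s,t\ge0$ and $s+t\le1$. The line $t=0$ is the Platypus channel of [10], where weak additivity was reduced to the spin alignment conjecture. We are concerned with $t>0$. The channel is anti-degradable for $t\ge1/2$. For $t<1/2$, Smith and Wu proved additivity on the edges $s=0$ and $s+t=1$, and showed that strong additivity with erasure channels fails between them. They asked whether weak additivity persists there. They noted that this would give channels of zero capacity that are neither anti-degradable nor PPT [8, Section V-C].

Weak additivity has since been proved for all sufficiently low-noise channels, by Bhalerao et al. [11] and by Mao and Fang [12]. Das [13] enlarged the range of the method. These arguments take a full-rank input $\sigma$ and show that the receiver distinguishes every input from $\sigma$ at least as well as the environment does. For $\mathcal N_{s,t}$ this fails at every full-rank $\sigma$, because some changes of the input are visible only to the environment.

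We prove two general theorems that allow such information in the environment. First, Theorem III.2 gives additivity when the receiver needs the help of a side system to match the environment, provided explicit one-use conditions hold. The theorem of [8] on informational degradability is the case of a trivial side system. Second, Theorem III.4 subtracts a squashed entanglement from the bound given by a degradable simulation, while keeping the bound additive.

For $\mathcal N_{s,t}$ with $0<t<1/2$ and $0<s<1-t$, we obtain the following. Each result is proved for a family in arbitrary dimension.

- **Quantum capacity.** Weak additivity holds under condition (9), in particular if $\max\{s,1-s-t\}\ge0.92$ (Theorem IV.1).
- **Private capacity.** For all these parameters, $\mathcal P=\mathcal P^{(1)}=\max_u[h((1-t)u)-h(tu)]$, where $h$ is the binary entropy. The private information is also additive with every degradable channel (Theorem IV.2). The value $\mathcal P=1$ at $t=0$ was known [10], [14].
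- **Failure of weak additivity.** For all these parameters $\mathcal Q>0$, whereas $\mathcal Q^{(1)}=0$ if $\max\{s,1-s-t\}\le t$ (Theorem IV.4). Thus every candidate for zero capacity suggested in [8] has positive capacity.

Section II collects notation and known inequalities. Section III proves the general theorems, and Section IV treats the generalized Platypus channels. Two matrix calculations are left to the appendices.

## II. Preliminaries

### A. Channels and capacities

All systems are finite dimensional, and $\log$ has base two. An isometry $A\to BE$ defines a channel $\mathcal N^{A\to B}$ and its complement $\mathcal N^c$. We write $S$ for the von Neumann entropy and set
$$I_c(\rho,\mathcal N)=S(B)-S(E),\quad \mathcal Q^{(1)}(\mathcal N)=\max_\rho I_c(\rho,\mathcal N),\quad \mathcal P^{(1)}(\mathcal N)=\sup\,[I(X;B)-I(X;E)].$$
The supremum is over input ensembles with classical label $X$. Both optimized quantities are superadditive, and $\mathcal Q^{(1)}\le\mathcal P^{(1)}$.

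A channel is *degradable* if $\mathcal N^c=\mathcal D\circ\mathcal N$ for some channel $\mathcal D$. It is *anti-degradable* if $\mathcal N^c$ is degradable, in which case $\mathcal Q=\mathcal P=0$. It is *informationally degradable* if $I(V;B)\ge I(V;E)$ for every state $\rho_{VA}$.

### B. Collision operators

For $\omega>0$ put $\|X\|_\omega=\|\omega^{-1/4}X\omega^{-1/4}\|_2$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Let $\mathbb F$ denote the swap of two copies of a system. The *collision operator* of a completely positive map $\Phi$, relative to $\omega$, is
$$W=(\Phi^*\otimes\Phi^*)\big[(\omega^{-1/4})^{\otimes2}\,\mathbb F\,(\omega^{-1/4})^{\otimes2}\big].$$
It is Hermitian and multiplicative under tensor products. For Hermitian $X$ it satisfies $\operatorname{Tr}W(X\otimes X)=\|\Phi(X)\|_\omega^2$.

We use data processing for the sandwiched Rényi divergence of order two [15]. If $\mathcal D_0$ is a channel, $\zeta>0$ and $\omega=\mathcal D_0(\zeta)>0$, then
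$$\|\mathcal D_0(X)\|_\omega\le\|X\|_\zeta\qquad(X\ge0).\tag{1}$$

### C. Entropy inequalities

The squashed entanglement $E_{\rm sq}(F;G)$ is the infimum of $\frac12I(F;G|K)$ over all extensions of $\rho_{FG}$. We use the following properties [16]. It is nonnegative, it equals $S(F)$ on pure states, and it does not increase on average under a local measurement. It is also superadditive:
$$E_{\rm sq}(F_1F_2;G_1G_2)\ge E_{\rm sq}(F_1;G_1)+E_{\rm sq}(F_2;G_2).$$

The next lemma is the telescoping argument of [7], [8].

**Lemma II.1.** *For $1\le k\le n$, consider channels $A_k\to B_k$ and $A_k\to Z_k$ such that $I(V;B_k)\ge I(V;Z_k)$ for all $\rho_{VA_k}$. Then every joint input satisfies*
$$S(B_1\cdots B_n)-S(Z_1\cdots Z_n)\le\sum_k[S(B_k)-S(Z_k)].$$

*Proof.* Put $V_k=Z_1\cdots Z_{k-1}B_{k+1}\cdots B_n$. The left side equals $\sum_k[S(B_kV_k)-S(Z_kV_k)]$. The hypothesis bounds the $k$th term by $S(B_k)-S(Z_k)$. ∎

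## III. General criteria for additivity of non-degradable channels

### A. Additivity via an aligned side system

We rebuild the environment from two systems. The receiver dominates the first, $Z$, but need not have access to the second, $G$. The conditions below express that the sender gains nothing by varying $G$ or entangling it across uses.

**Definition III.1.** An *aligned side system* for $\mathcal N^{A\to B}$ consists of:

- a channel $\mathcal S^{A\to ZG}$ and a completely positive, trace non-increasing map $\mathcal D^{ZG\to E}$;
- a channel $\mathcal D_0^{Z\to E}$ and operators $\zeta_Z>0$, $\gamma_G>0$, with $\omega:=\mathcal D_0(\zeta)>0$;
- an input state $\sigma$, of any rank.

They must satisfy three conditions.

**(A1)** $\mathcal D\circ\mathcal S=\mathcal N^c$, and $I(V;B)\ge I(V;Z)$ for every $\rho_{VA}$.

**(A2)** For every input $\rho$, with $\rho_{ZG}=\mathcal S(\rho)$,
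$$S(\rho_B)-S(\rho_Z)+\operatorname{Tr}\rho_E\log\omega-\operatorname{Tr}\rho_{ZG}\log(\zeta\otimes\gamma)\le I_c(\sigma,\mathcal N).$$

**(A3)** Let $W$ and $W_0$ be the collision operators, relative to $\omega$, of
$$X\mapsto\mathcal D(\gamma^{1/4}X\gamma^{1/4})\quad\text{and}\quad X\mapsto\mathcal D_0(\operatorname{Tr}_GX).$$
Then $W=W_0$ (*type I*) or $-W_0\le W\le W_0$ (*type II*).

All three conditions concern one use of the channel.

**Theorem III.2.** *If $\mathcal N_1,\dots,\mathcal N_n$ have aligned side systems, all of the same type, then*
$$\mathcal Q^{(1)}(\mathcal N_1\otimes\cdots\otimes\mathcal N_n)=\sum_kI_c(\sigma_k,\mathcal N_k)=\sum_k\mathcal Q^{(1)}(\mathcal N_k).$$
*In particular, a channel with an aligned side system has $\mathcal Q(\mathcal N)=\mathcal Q^{(1)}(\mathcal N)=I_c(\sigma,\mathcal N)$.*

Every informationally degradable channel has a side system of type I. Take $Z=E$, $G=\mathbb C$, $\mathcal S=\mathcal N^c$, $\mathcal D=\mathcal D_0=\mathrm{id}$, $\zeta=I$, $\gamma=1$, and any optimizer $\sigma$. Thus the theorem contains [8, Theorem III.3(2)]. Our new examples are of type II and are not even less noisy.

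The proof converts a quadratic inequality into an entropy inequality. This strategy is due to [11, Lemma 6], where it is carried out by smoothing; see also [12]. We need a version with the extra weight $\gamma$, and prove it by complex interpolation in the manner of [15].

**Lemma III.3.** *Let $\mathcal D^{ZG\to E}$ be completely positive and trace non-increasing, and let $\zeta,\gamma,\omega>0$. Suppose that*
$$\|\mathcal D(\gamma^{1/4}X\gamma^{1/4})\|_\omega\le\|\operatorname{Tr}_GX\|_\zeta\qquad\text{for all }X\ge0.\tag{2}$$
*If $\rho_{ZG}$ is a state and $\rho_E=\mathcal D(\rho_{ZG})$ has trace one, then*
$$S(\rho_Z)-S(\rho_E)\le\operatorname{Tr}\rho_E\log\omega-\operatorname{Tr}\rho_{ZG}\log(\zeta\otimes\gamma).$$

*Proof.* Write $\mathcal D(X)=\operatorname{Tr}_JTXT^\dagger$ with a contraction $T:ZG\to EJ$. Let $|\psi\rangle_{ZGR}$ purify $\rho_{ZG}$. Since $\|T\psi\|=1$, we have $T^\dagger T\psi=\psi$. Define
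$$f(z)=\langle\psi|T^\dagger\,\rho_E^{z/4}\,\omega^{-z/4}\,T\,(\zeta\otimes\gamma)^{z/4}\,\rho_Z^{-z/4}|\psi\rangle,$$
with powers of states taken on their supports. This is a finite linear combination of functions $e^{\lambda z}$ with real $\lambda$. It is therefore entire and bounded on the strip $0\le\operatorname{Re}z\le1$. Also $f(0)=1$.

If $\operatorname{Re}z=0$, every factor is a contraction, so $|f(z)|\le1$. If $z=1+i\theta$, put
$$|\phi\rangle=(\zeta^{z/4}\otimes\gamma^{i\theta/4})\rho_Z^{-z/4}|\psi\rangle,\qquad X=\operatorname{Tr}_R|\phi\rangle\langle\phi|.$$
Then $\operatorname{Tr}_GX=\zeta^{z/4}\rho_Z^{1/2}\zeta^{\bar z/4}$, so $\|\operatorname{Tr}_GX\|_\zeta=1$. Two applications of Cauchy–Schwarz, followed by (2), give
$$|f(z)|^2\le\operatorname{Tr}\big[\rho_E^{1/2}\omega^{-z/4}\mathcal D(\gamma^{1/4}X\gamma^{1/4})\omega^{-\bar z/4}\big]\le\|\mathcal D(\gamma^{1/4}X\gamma^{1/4})\|_\omega\le1.$$
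By the three-lines theorem, $|f|\le1$ on the strip. Hence $\operatorname{Re}f'(0)\le0$. Using $T^\dagger T\psi=\psi$, we compute
$$\frac{4f'(0)}{\ln2}=-S(\rho_E)-\operatorname{Tr}\rho_E\log\omega+\operatorname{Tr}\rho_{ZG}\log(\zeta\otimes\gamma)+S(\rho_Z),$$
which proves the claim. ∎

*Proof of Theorem III.2.* Each relation in (A3) is preserved by tensor products. For type II this follows from
$$2(W_0\otimes W_0'\pm W\otimes W')=(W_0+W)\otimes(W_0'\pm W')+(W_0-W)\otimes(W_0'\mp W').$$
Let symbols without an index now denote tensor products over the $n$ channels. In either case $W\le W_0$. For $X\ge0$ on $ZG$, the operator $X\otimes X$ is positive, so
$$\|\mathcal D(\gamma^{1/4}X\gamma^{1/4})\|_\omega\le\|\mathcal D_0(\operatorname{Tr}_GX)\|_\omega\le\|\operatorname{Tr}_GX\|_\zeta,$$
where the last step is (1).

For any joint input $\rho$, apply Lemma III.3 to $\mathcal S(\rho)$. Logarithms of tensor products split, so
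$$S(Z)-S(E)\le\sum_k\big[\operatorname{Tr}\rho_{E_k}\log\omega_k-\operatorname{Tr}\rho_{Z_kG_k}\log(\zeta_k\otimes\gamma_k)\big].$$
Add the inequality of Lemma II.1 and apply (A2) to each marginal of $\rho$. This gives $S(B)-S(E)\le\sum_kI_c(\sigma_k,\mathcal N_k)$. The input $\bigotimes_k\sigma_k$ attains the bound. The case $n=1$ shows that $I_c(\sigma_k,\mathcal N_k)=\mathcal Q^{(1)}(\mathcal N_k)$. ∎

Tensorizing an operator bound on two copies of the input is a familiar way to prove multiplicativity of output norms [17]. Integer Schatten norms were applied to spin alignment in [18].

### B. Additivity via squashed entanglement

Suppose $\mathcal N=\mathcal T\circ\mathcal L\circ\mathcal E$, where all maps are channels and $\mathcal L$ is degradable. Fix isometries
$$A\to CG,\qquad C\to BE',\qquad B\to E''F$$
for $\mathcal E$, for $\mathcal L$ and for a degrading channel of $\mathcal L$. Thus the channels $C\to E'$ and $C\to E''$ coincide. Define
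$$\mathcal U(\mathcal L,\mathcal E)=\sup_{\rho_A}\big[S(B)-S(E')-E_{\rm sq}(F;G)\big].\tag{3}$$

**Theorem III.4.** *If $\mathcal N_k=\mathcal T_k\circ\mathcal L_k\circ\mathcal E_k$ with each $\mathcal L_k$ degradable, then*
$$\mathcal Q^{(1)}\Big(\bigotimes_k\mathcal N_k\Big)\le\mathcal P^{(1)}\Big(\bigotimes_k\mathcal N_k\Big)\le\sum_k\mathcal U(\mathcal L_k,\mathcal E_k).$$

Dropping the last term of (3) gives $\mathcal U(\mathcal L,\mathcal E)\le\mathcal Q^{(1)}(\mathcal L)$. This recovers the bound of [9], the identity $\mathcal P=\mathcal Q^{(1)}$ for degradable channels [19], and [8, Theorem III.8] for degradable simulators and partners.

*Proof.* Let unindexed systems denote joint systems, and fix an input ensemble. The receiver obtains a processed version of $B$, and the environment holds at least $E'$. The private information of the ensemble is therefore at most
$$I(X;B)-I(X;E')=I(X;F|E'')=S(F|E'')-S(F|E''X).\tag{4}$$
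By strong subadditivity, refining the ensemble cannot decrease (4). We may thus assume that its members are pure.

For each member, the state on $E'E''FG$ is pure, and its marginals on $E'G$ and $E''G$ agree. Hence
$$S(F|E''G)=S(E')-S(E''G)=S(E'')-S(E'G)=-S(F|E'').$$
It follows that $S(F|E'')=\frac12I(F;G|E'')$ for each member. Averaging gives
$$S(F|E''X)=\tfrac12I(F;G|E''X)\ge E_{\rm sq}(F;G)\ge\sum_kE_{\rm sq}(F_k;G_k).$$
For the average input, Lemma II.1 gives
$$S(F|E'')=S(B)-S(E')\le\sum_k[S(B_k)-S(E_k')].$$
Substituting both estimates in (4) proves the theorem. ∎

## IV. Additivity and non-additivity for generalized Platypus channels

### A. Basic properties

Let $d\ge2$, let $\mu_1\ge\cdots\ge\mu_d>0$, and suppose $t:=1-\sum_i\mu_i\ge0$. The indices $i,j$ run from $1$ to $d$. Define $\mathcal N_\mu$ on $\mathbb C^{d+1}$ by the isometry
$$U|0\rangle=\sqrt t\,|0\rangle_B|0\rangle_E+\sum_i\sqrt{\mu_i}\,|i\rangle_B|i\rangle_E,\qquad U|i\rangle=|0\rangle_B|i\rangle_E.\tag{5}$$
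For $d=2$ and $\{\mu_1,\mu_2\}=\{s,1-s-t\}$, this is $\mathcal N_{s,t}$ after relabeling the bases. With $\Lambda=\operatorname{diag}(\sqrt t,1,\dots,1)$,
$$\begin{aligned}
\mathcal N_\mu(\rho)&=\Big(t\rho_{00}+\sum_i\rho_{ii}\Big)|0\rangle\langle0|+\sum_i\Big[\mu_i\rho_{00}|i\rangle\langle i|+\sqrt{\mu_i}\big(\rho_{0i}|i\rangle\langle0|+\rho_{i0}|0\rangle\langle i|\big)\Big],\\
\mathcal N_\mu^c(\rho)&=\Lambda\rho\Lambda+\rho_{00}\sum_i\mu_i|i\rangle\langle i|.
\end{aligned}\tag{6}$$

If $t\ge1/2$, then $\mathcal N_{\mu/t}$ is a channel and (6) gives $\mathcal N_{\mu/t}\circ\mathcal N_\mu^c=\mathcal N_\mu$. So $\mathcal N_\mu$ is anti-degradable in this range.

The operator $|1\rangle\langle1|-|2\rangle\langle2|$ is annihilated by $\mathcal N_\mu$ and fixed by $\mathcal N_\mu^c$. Consequently $\mathcal N_\mu$ is never less noisy than its complement. Adding a small multiple of this operator to a full-rank input also shows that the comparison used in [11]–[13] fails.

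### B. Additivity of coherent information

Assume $0<t<\mu_1$, which implies $t<1/2$. Put $\delta=\mu_1-t$ and
$$\Gamma(y)=t\ln t+(1-t)\ln(y-\delta)-\mu_1\ln\mu_1-(1-\mu_1)\ln y\qquad(y\ge\mu_1).\tag{7}$$
Its derivative $\frac{1-t}{y-\delta}-\frac{1-\mu_1}{y}$ is positive. Also $\Gamma(\mu_1)=\ln(t/\mu_1)<0$, and $\Gamma(y)\to\infty$ as $y\to\infty$. Let $\kappa>\mu_1$ be its unique zero, and set
$$q=\log\frac{\kappa}{\kappa-\delta},\qquad \eta=\frac{\sqrt{\kappa\mu_2}}{\delta},\qquad \xi=\frac{(1-2t)\sqrt{\kappa t}}{\delta^2}.\tag{8}$$

**Theorem IV.1.** *Suppose $0<t<\mu_1$ and*
$$\eta+\xi+\xi^2\le1.\tag{9}$$
*Then $\mathcal N_\mu$ has an aligned side system of type II, and*
$$\mathcal Q(\mathcal N_\mu)=\mathcal Q^{(1)}(\mathcal N_\mu)=q.$$
*The coherent information is additive on every tensor product of such channels. The hypotheses hold whenever $t>0$ and $\mu_1\ge0.92$.*

*Proof.* **Construction.** Let $Z$ have basis $|g\rangle,|e\rangle,|f\rangle$, and let $G$ have basis $|1\rangle,\dots,|d\rangle$. Put $\nu=\sum_{i\ge2}\mu_i$, so that $\delta+\nu=1-2t$. Let $\mathcal S$ have Kraus operators
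$$\sqrt{\mu_1}\,|e,1\rangle\langle0|+\sum_i|g,i\rangle\langle i|,\qquad \sqrt t\,|g,1\rangle\langle0|,\qquad\sqrt\nu\,|f,1\rangle\langle0|.$$
Define $\mathcal D(X)=KXK^\dagger+\operatorname{Tr}(LX)\,\pi$, where
$$K=\sqrt{\frac t{\mu_1}}\,|0\rangle\langle e,1|+\sum_i|i\rangle\langle g,i|,\qquad L=\frac{\delta}{\mu_1}|e,1\rangle\langle e,1|+|f,1\rangle\langle f,1|,$$
$$\pi=\frac1{1-2t}\Big(\delta|1\rangle\langle1|+\sum_{i\ge2}\mu_i|i\rangle\langle i|\Big).$$
We have $K^\dagger K+L\le I$, with equality on $Z\otimes|1\rangle$. So $\mathcal D$ is trace non-increasing, and $\mathcal D_0(X)=\mathcal D(X\otimes|1\rangle\langle1|)$ is a channel. Take
$$\zeta=\operatorname{diag}(\kappa-\delta,\mu_1,\nu),\qquad\gamma=\operatorname{diag}(1,\mu_2/\kappa,\dots,\mu_d/\kappa),\qquad\sigma\propto|0\rangle\langle0|+(\kappa-\mu_1)|1\rangle\langle1|.$$
Then $\omega=\mathcal D_0(\zeta)=\operatorname{diag}(t,\kappa,\mu_2,\dots,\mu_d)$.

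**Condition (A1).** Direct substitution gives
$$\mathcal D(\mathcal S(\rho))=\Lambda\rho\Lambda+t\rho_{00}|1\rangle\langle1|+(1-2t)\rho_{00}\,\pi=\mathcal N_\mu^c(\rho).$$
Let $\mathcal R^{B\to Z}$ have Kraus operators $|g\rangle\langle0|+|e\rangle\langle1|$ and $|f\rangle\langle i|$ for $i\ge2$. By (6), $\operatorname{Tr}_G\circ\,\mathcal S=\mathcal R\circ\mathcal N_\mu$. Data processing gives $I(V;B)\ge I(V;Z)$.

**Condition (A2).** Put $\beta=\operatorname{diag}(\kappa-\delta,\mu_1,\dots,\mu_d)$, so that $\mathcal R(\beta)=\zeta$. Monotonicity of relative entropy gives $D(\rho_B\|\beta)\ge D(\rho_Z\|\zeta)$. The left side of (A2) is therefore at most
$$\ell(\rho)=\operatorname{Tr}\rho_E\log\omega-\operatorname{Tr}\rho_B\log\beta-\operatorname{Tr}\rho_G\log\gamma.$$
This linear function depends only on the diagonal of $\rho$. On the basis states,
$$\ell(|i\rangle\langle i|)=q,\qquad \ell(|0\rangle\langle0|)=t\log\frac t{\kappa-\delta}+\mu_1\log\frac\kappa{\mu_1}=q+\frac{\Gamma(\kappa)}{\ln2}=q.$$
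Thus $\ell(\rho)=q$ for every state. The outputs $\sigma_B$ and $\sigma_E$ are the same scalar multiple of $\beta$ and $\omega$, and $\sigma_G=|1\rangle\langle1|$. Therefore
$$I_c(\sigma,\mathcal N_\mu)=\ell(\sigma)=q>0.\tag{10}$$
This proves (A2). Equation (10) uses only $0<t<\mu_1$.

**Condition (A3).** Appendix A shows that (9) implies $-W_0\le W\le W_0$. Theorem III.2 now gives the capacity formula and additivity.

**The range $\mu_1\ge0.92$.** Here $t+\mu_2\le0.08$. Since
$$-\mu_1\ln\mu_1\ge\mu_1(1-\mu_1)\ge(1-\mu_1)\ln(9/4),$$
we have
$$\Gamma(9/4)\ge0.08\ln0.08+0.92\ln1.25>-0.203+0.205>0.$$
Hence $\kappa<9/4$. Next, $\delta\ge2\mu_1-1\ge0.84$. Since $\delta$ is the arithmetic mean of $1-2t$ and $2\mu_1-1$, we also have $\delta^2\ge0.84(1-2t)$. It follows that
$$\eta^2+\xi^2\le\frac94\cdot\frac{0.08}{0.84^2}=\frac{25}{98},\qquad \eta+\xi+\xi^2\le\frac57+\frac{25}{98}<1.\qquad∎$$

Condition (9) reaches beyond this last range. It holds at $(s,t)=(0.8,0.01)$, where $\kappa<1.8$. For any fixed $\mu_1\in(0,1)$, it also holds once $t$ and $\mu_2$ are small enough, because $\kappa$ stays bounded as $t\to0$. Such parameters exist when $d$ is large.

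### C. Additivity of private information

For $0\le t\le1/2$, let
$$p(t)=\max_{0\le u\le1}\big[h((1-t)u)-h(tu)\big].$$
This is the quantum capacity of the qubit amplitude damping channel with damping probability $t$ [20]. Write $\bar\mu_i=\mu_i/(1-t)$ and $\tau=\sum_i\bar\mu_i|i\rangle\langle i|$.

**Theorem IV.2.** *If $0<t\le1/2$, then $\mathcal P(\mathcal N_\mu)=\mathcal P^{(1)}(\mathcal N_\mu)=p(t)$. Moreover, for every degradable channel $\mathcal M$ and every $n\ge1$,*
$$\mathcal P^{(1)}(\mathcal N_\mu^{\otimes n}\otimes\mathcal M)=n\,p(t)+\mathcal P^{(1)}(\mathcal M).$$

*Proof.* **Lower bound.** We use an ensemble of the form considered in [8], [10]. By (6),
$$\mathcal N_\mu(|0\rangle\langle0|)=\mathcal N_\mu^c(|0\rangle\langle0|)=t|0\rangle\langle0|+(1-t)\tau,\qquad\mathcal N_\mu(\tau)=|0\rangle\langle0|,\qquad\mathcal N_\mu^c(\tau)=\tau.\tag{11}$$
Send $|0\rangle$ with probability $u$, and $\tau$ otherwise. Then $I(X;B)=h((1-t)u)-uh(t)$ and $I(X;E)=h(tu)-uh(t)$. Hence $\mathcal P^{(1)}(\mathcal N_\mu)\ge p(t)$.

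**Upper bound.** Let $\mathcal E$ and $\mathcal L$ be given by the isometries
$$|0\rangle\mapsto\sum_i\sqrt{\bar\mu_i}\,|ii\rangle_{CG},\qquad|i\rangle\mapsto|0i\rangle_{CG},$$
$$|0\rangle_C\mapsto|00\rangle_{BE'},\qquad|i\rangle_C\mapsto\sqrt{1-t}\,|i0\rangle_{BE'}+\sqrt t\,|0i\rangle_{BE'}.$$
By (6), $\mathcal N_\mu=\mathcal L\circ\mathcal E$. The channel $\mathcal L$ is degradable, with degrading isometry
$$|0\rangle_B\mapsto|00\rangle_{E''F},\qquad|i\rangle_B\mapsto\sqrt{\tfrac t{1-t}}\,|i0\rangle_{E''F}+\sqrt{\tfrac{1-2t}{1-t}}\,|0i\rangle_{E''F}.$$

Fix an input $\rho$ and put $u=\rho_{00}$. The quantity $S(B)-S(E')=S(F|E'')$ is concave in the state of $C$. It is invariant under changing the sign of $|0\rangle_C$. Averaging $\mathcal E(\rho)$ over this sign gives $(1-u)|0\rangle\langle0|+u\tau$. Therefore
$$S(B)-S(E')\le h((1-t)u)-h(tu)+(1-2t)u\,S(\tau).$$
Now measure whether $F$ is in the state $|0\rangle$. With probability $(1-2t)u$ it is not, and $FG$ is then in the pure state $\sum_i\sqrt{\bar\mu_i}|ii\rangle$. Thus
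$$E_{\rm sq}(F;G)\ge(1-2t)u\,S(\tau).$$
The terms containing $S(\tau)$ cancel in (3), so $\mathcal U(\mathcal L,\mathcal E)\le p(t)$.

A degradable $\mathcal M$ has $\mathcal U(\mathcal M,\mathrm{id})=\mathcal Q^{(1)}(\mathcal M)\le\mathcal P^{(1)}(\mathcal M)$. Theorem III.4 gives the required upper bound, and superadditivity gives the matching lower bound. Taking $\mathcal M$ trivial yields the capacity. ∎

**Remark IV.3.** Let $\sigma=u|0\rangle\langle0|+(1-u)|1\rangle\langle1|$ with $0<u<1$, and put $\vartheta(x)=-x\log x$. Then
$$I_c(\sigma,\mathcal N_\mu)=\vartheta(u\mu_1)+\vartheta(1-u+ut)-\vartheta(ut)-\vartheta(1-u+u\mu_1).$$
This expression increases strictly with $\mu_1$ and equals $h((1-t)u)-h(tu)$ at $\mu_1=1-t$. So the channels of Theorem IV.1 satisfy $\mathcal Q<\mathcal P$, with both capacities known exactly. In particular, they cannot be simulated by a degradable channel of the same coherent information.

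The two types in Theorem III.2 cannot in general be mixed. The half-erasure channel is of type I, and it is strictly superadditive with the qutrit channels of Theorem IV.1 [8, Section V-D].

### D. Failure of weak additivity

Smith and Yard [4] converted private information into coherent information by sending a purifying register through an erasure channel. Large erasure probabilities can be tolerated [21], [22]. Bhalerao et al. [11, Section VI] used further copies of the depolarizing channel itself to carry this register.

We follow the same plan, with a many-rail form of the dual-rail code that turns amplitude damping into erasure [23]. For $\mathcal N_\mu$, this code delivers a register of any dimension with the same probability $\mu_1$.

**Theorem IV.4.** *Let $0<t<1/2$. If the positive integer $m$ satisfies $\mu_1(1-t)^m>t^{m+1}$, then*
$$\mathcal Q^{(1)}\big(\mathcal N_\mu^{\otimes(m+d^m+1)}\big)>0.$$
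*Consequently, for $t>0$, we have $\mathcal Q(\mathcal N_\mu)>0$ if and only if $t<1/2$. For $\mu_1\le t<1/2$,*
$$\mathcal Q^{(1)}(\mathcal N_\mu)=0<\mathcal Q(\mathcal N_\mu).$$

*Proof.* Let $\mathcal Y=\{0^m\}\cup\{1,\dots,d\}^m$. Give $0^m$ probability $\varepsilon$, and every other string $y$ probability $(1-\varepsilon)\prod_k\bar\mu_{y_k}$. Call these probabilities $w_y$. Put $X(0^m)=1$ and $X(y)=0$ otherwise.

Take $d^m+1$ further channel inputs, indexed by $\mathcal Y$. Let $|c_y\rangle$ have $|0\rangle$ at position $y$ and $|1\rangle$ at all other positions. These vectors span a register $C$. We use the input purified by
$$\sum_{y\in\mathcal Y}\sqrt{w_y}\,|X(y)\rangle_R\,|y\rangle_{A^m}\,|c_y\rangle_C.$$

By (5), the further channel uses map $|c_y\rangle$ to
$$\sqrt t\,|0\cdots0\rangle\,|1\cdots0_y\cdots1\rangle+\sqrt{\mu_1}\,|0\cdots1_y\cdots0\rangle\,|1\cdots1\rangle+\sum_{i\ge2}\sqrt{\mu_i}\,|0\cdots i_y\cdots0\rangle\,|1\cdots i_y\cdots1\rangle.$$
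The first factor belongs to the receiver, and the subscript marks position $y$. The $d+1$ branches occupy mutually orthogonal subspaces, both for the receiver and for the environment. The coherent information is therefore the average over the branches.

Let $B,E$ be the outputs of the first $m$ uses, so that the state on $RBEC$ is pure. Tracing out $C$ turns $R$ into the classical variable $X$. There are three cases.

- With weight $\mu_1$, the receiver gets $C$. The contribution is $S(BC)-S(E)=S(X|E)$.
- With weight $t$, the environment gets $C$. The contribution is $S(B)-S(EC)=-S(X|B)$.
- In the other branches, both learn $y$. The contribution is zero, because each input $|y\rangle$ is pure.

Thus
$$I_c=\mu_1S(X|E)-t\,S(X|B).\tag{12}$$

The first $m$ inputs are $|0\rangle^{\otimes m}$ when $X=1$ and $\tau^{\otimes m}$ when $X=0$. By (11), the receiver identifies $X=1$ unless all its outputs are $|0\rangle$. The environment identifies $X=1$ unless none of its outputs is $|0\rangle$. Given $X=1$, these exceptional events have probabilities $t^m$ and $(1-t)^m$. In each, the conditional state equals the state for $X=0$.

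Hence $S(X|B)=\varphi(t^m)$ and $S(X|E)=\varphi((1-t)^m)$, where
$$\varphi(a)=(1-\varepsilon+\varepsilon a)\,h\Big(\frac{\varepsilon a}{1-\varepsilon+\varepsilon a}\Big)=a\,\varepsilon\log\frac1\varepsilon+O(\varepsilon).$$
By (12),
$$I_c=\big[\mu_1(1-t)^m-t^{m+1}\big]\,\varepsilon\log\frac1\varepsilon+O(\varepsilon),$$
which is positive for small $\varepsilon>0$.

A suitable $m$ exists whenever $t<1/2$, and the channel is anti-degradable when $t\ge1/2$. Finally, $\mathcal Q^{(1)}(\mathcal N_\mu)=0$ for $\mu_1\le t$. This was found for $d=2$ in [8, Section V-B], and Appendix B gives a direct proof for every $d$. ∎

On the boundary $\mu_1=t<1/2$ we may take $m=1$, so four uses suffice in the qutrit case. By continuity at this fixed block length, strict superadditivity persists nearby. This includes points with $\mu_1>t$, where $\mathcal Q^{(1)}>0$ by (10).

## V. Conclusion and open problems

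Additivity can hold even when the environment receives information that the receiver lacks entirely. Theorems III.2 and III.4 account for that information by one-use quantities. For the generalized Platypus channels they determine the private capacity throughout the interior of the parameter triangle, and the quantum capacity under (9). Theorem IV.4 shows that weak additivity does not extend to the whole triangle, and that for $t>0$ the quantum capacity vanishes only when $t\ge1/2$.

The boundary of the weakly additive region remains unknown. We do not know whether this region contains a neighborhood of each edge point with $0<t<1/2$, since (9) covers only those with small $t$. It is also open whether the number of uses needed for positive coherent information must diverge as $t\uparrow1/2$.

## Appendix A. Collision operators for generalized Platypus channels

We verify (A3) for the construction in Theorem IV.1. Put
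$$x=\frac{\sqrt{\kappa t}}{\mu_1},\qquad o_1=\frac\delta{1-2t},\qquad o_j=\frac{\sqrt{\kappa\mu_j}}{1-2t}\quad(j\ge2),\qquad b=\frac{\delta\,o_1}{\mu_1}.$$
Then $x/b=\xi$, and $o_j/o_1\le\eta$ for $j\ge2$. Condition (9) implies $\xi,\eta\le1$.

Let $O=\sum_jo_j|j\rangle\langle j|$ and $\widetilde K=\sqrt x\,|0\rangle\langle e,1|+\sum_i|i\rangle\langle g,i|$. Substitution gives
$$\sqrt\kappa\;\omega^{-1/4}\mathcal D(\gamma^{1/4}X\gamma^{1/4})\,\omega^{-1/4}=\widetilde KX\widetilde K^\dagger+\operatorname{Tr}(LX)\,O.$$
Set
$$M=\widetilde K^\dagger\widetilde K=x|e,1\rangle\langle e,1|+|g\rangle\langle g|\otimes I_G,\qquad\widetilde O=\widetilde K^\dagger O\widetilde K=|g\rangle\langle g|\otimes O.$$
On two copies of $ZG$ we then have
$$\kappa W=(M\otimes M)\mathbb F+L\otimes\widetilde O+\widetilde O\otimes L+(\operatorname{Tr}O^2)\,L\otimes L.$$
Since $\gamma|1\rangle=|1\rangle$, the definition of $\mathcal D_0$ gives
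$$W_0=\big(\langle11|_{GG}\,W\,|11\rangle_{GG}\big)\otimes I_{GG}.$$
Both operators preserve the unordered pair of $Z$ labels. We check $-W_0\le W\le W_0$ on each block.

**Case 1: labels $\{g,g\}$.** Here $\kappa W$ is the swap on $GG$, and $\kappa W_0=I$.

**Case 2: both labels in $\{e,f\}$.** Here $W=Y\otimes|11\rangle\langle11|$ and $W_0=Y\otimes I$, for a diagonal operator $Y\ge0$.

**Case 3: labels $\{f,g\}$.** Here $\kappa W$ is diagonal with entries $0$ or $o_j$, and $\kappa W_0=o_1I$. The claim follows from $0\le o_j\le o_1$.

**Case 4: labels $\{e,g\}$.** Use the basis
$$|ij\rangle_\pm=\tfrac1{\sqrt2}\big(|e,i\rangle|g,j\rangle\pm|g,j\rangle|e,i\rangle\big).$$
We have $W|ij\rangle_\pm=0$ for $i\ge2$, and
$$\frac\kappa bW|1j\rangle_\pm=\Big(\frac{o_j}{o_1}\pm\xi\Big)|1j\rangle_\pm,\qquad\frac\kappa bW_0|ij\rangle_\pm=|ij\rangle_\pm\pm\xi|ji\rangle_\pm.$$
On $|11\rangle_\pm$, both rescaled operators equal $1\pm\xi\ge0$. On the span of the vectors with $i,j\ge2$, we have $W=0$ and $W_0\ge0$. On the span of $|1j\rangle_\pm$ and $|j1\rangle_\pm$ with $j\ge2$, both $\frac\kappa b(W_0+W)$ and $\frac\kappa b(W_0-W)$ dominate
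$$\begin{pmatrix}1-\eta-\xi&\pm\xi\\ \pm\xi&1\end{pmatrix}.$$
This matrix is positive semidefinite by (9). ∎

## Appendix B. Vanishing of the one-use coherent information

Assume $\mu_1\le t$. Fix an input $\rho$ and $\lambda>0$. Put $u=\rho_{00}$, $a_i=\lambda+u\mu_i$ and $a=\prod_ia_i$. Taking Schur complements in (6) gives
$$\det(\lambda I+\rho_B)=a\Big[\lambda+tu+\sum_i\Big(\rho_{ii}-\frac{\mu_i|\rho_{0i}|^2}{a_i}\Big)\Big],$$
$$\det(\lambda I+\rho_E)=(\lambda+tu)\det\big(\operatorname{diag}(a_i)+\Theta\big),\qquad\Theta_{ij}=\rho_{ij}-\frac{t\rho_{i0}\rho_{0j}}{\lambda+tu}.$$
The matrix $\Theta$ is positive semidefinite, being a Schur complement of $\Lambda\rho\Lambda+\lambda|0\rangle\langle0|$. Since $\det(I+P)\ge1+\operatorname{Tr}P$ for $P\ge0$, the last determinant is at least $a(1+\sum_i\Theta_{ii}/a_i)$. Therefore
$$\det(\lambda I+\rho_E)-\det(\lambda I+\rho_B)\ge a\sum_i\frac{(t-\mu_i)(u\rho_{ii}-|\rho_{0i}|^2)}{a_i}\ge0.$$

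Apply the identity
$$-y\ln y=\int_0^\infty\big[\ln(1+y/\lambda)-y\ln(1+1/\lambda)\big]\,d\lambda$$
to the eigenvalues of both outputs. They have the same dimension and trace, so
$$S(\rho_E)-S(\rho_B)=\int_0^\infty\log\frac{\det(\lambda I+\rho_E)}{\det(\lambda I+\rho_B)}\,d\lambda\ge0.$$
Pure inputs give equality. Hence $\mathcal Q^{(1)}(\mathcal N_\mu)=0$. ∎
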